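# Privacy, Usefulness and Margins: Direct Proofs for Randomized Response Schemes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the two main theorems of Aldà and Simon on the usefulness of $\varepsilon$-differentially private randomized response schemes. First, super-polynomial margin complexity excludes weak usefulness. We obtain this by showing that the likelihood ratios of a weakly useful scheme already form a linear arrangement with a large average margin, whether or not the class is balanced. Second, strong usefulness is attainable when the margin complexity is polynomial and either the class is balanced or the arrangements are required to be error-free. For this we use a scheme with a finite range, whose analysis amounts to multiplying out one product.

**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]: Miscellaneous

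**General Terms:** Theory

**Keywords:** Margin Complexity; Local Privacy; Riesz Products

## 1. INTRODUCTION

Learning theory and private data analysis both encode an instance before the predicate of interest is known. In learning theory, the instance becomes a vector, and each predicate should correlate with some linear function of this vector. In a randomized response scheme, the instance becomes a random message, which has to meet two demands:

- Its distribution should depend only mildly on the instance.
- For each predicate in a given class, many messages together should reveal the fraction of instances that satisfy it.

Aldà and Simon [1] connected the two kinds of encoding for databases whose positive and negative instances are drawn uniformly at random. They proved that the two demands are incompatible unless the class has a linear arrangement with a non-negligible average margin. This generalizes a theorem on parities by Dwork et al. [7]. They also proved a converse for balanced classes and for error-free arrangements.

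This paper proves both theorems in full generality by converting each kind of encoding directly into the other. First, given a scheme, we take the density of the message as the vector of an instance, and a signed indicator of a distinguishing event as the vector of a predicate. Privacy bounds the norms, and usefulness bounds the margins. Second, given an arrangement, we write down a nearly uniform distribution on the Boolean cube whose mean is proportional to the vector of the instance. Chebyshev's inequality then yields usefulness. As a by-product, weak and strong usefulness turn out to be attainable for exactly the same classes.

## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

We write $\mathbf 1_S$ for the indicator function of a set $S$. Probability measures $P,P'$ on a common space have *statistical difference*

$$\mathrm{SD}(P,P')=\max_S\,\bigl(P(S)-P'(S)\bigr),$$

where $S$ ranges over all events. The acceptance probabilities of any randomized test under $P$ and under $P'$ differ by at most this amount. Exchanging the factors of a product measure one at a time, and applying this fact at each step, gives

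$$\mathrm{SD}\bigl(P^n,(P')^n\bigr)\le n\cdot \mathrm{SD}(P,P'). \tag{1}$$

The remaining definitions are those of [1].

### 2.1 Private Data Analysis

Let $\mathcal F$ be a finite class of predicates $f:\mathcal X\to\{0,1\}$ on a finite universe $\mathcal X$, and let $\mathcal X_{f,b}=f^{-1}(b)$. The class is *balanced* if $|\mathcal X_{f,0}|=|\mathcal X_{f,1}|$ for all $f\in\mathcal F$.

An *$(f,\omega,n)$-random database* has $n$ independent entries, of which $\omega n$ are uniform on $\mathcal X_{f,1}$ and the others are uniform on $\mathcal X_{f,0}$. This presupposes that $f$ takes both values, as we assume throughout.¹

**Definition 1 ([7]).** *A* randomized response scheme *$\mathcal M$ applies a random map $Z$, from $\mathcal X$ to an arbitrary measurable space $\mathcal R$, independently to each entry of a database:*

$$\mathcal M(x_1,\dots,x_n)=(Z(x_1),\dots,Z(x_n)).$$

*It is* $\varepsilon$-differentially private *if changing one entry multiplies the probability of any event by at most $e^\varepsilon$. Equivalently, for all $x,x'\in\mathcal X$ and all events $S\subseteq\mathcal R$,*

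$$\Pr[Z(x)\in S]\le e^\varepsilon\Pr[Z(x')\in S]. \tag{2}$$

¹ Constant predicates could be admitted with their only possible value of $\omega$. In Section 3, take $S=\mathcal R$, which gives $\bar\gamma(f)=e^{-\varepsilon}$. In Section 4, let $Q_f$ return the constant.

### 2.2 Prerequisites from Learning Theory

The *sign matrix* of $\mathcal F$ has entries $A[x,f]=2f(x)-1$. An *arrangement* for $A$ consists of unit vectors $(u_x)_{x\in\mathcal X}$ and $(v_f)_{f\in\mathcal F}$ in some $\mathbb R^d$. Its *margins* are the numbers $A[x,f]\langle u_x,v_f\rangle$. It is *error-free* if all of them are non-negative.

Vectors of norm *at most* 1 in any real inner product space serve equally well. They span a finite-dimensional space, and giving each vector an extra coordinate of its own raises its norm to 1 without changing any $\langle u_x,v_f\rangle$.

For fixed $f$, let $\bar\gamma(f)$ be the average margin over $x\in\mathcal X$, and let $\bar\gamma_b(f)$ be the average over $x\in\mathcal X_{f,b}$. We also need the average $\tilde\gamma(f)$ that gives both labels the same weight. With $p_b=|\mathcal X_{f,b}|/|\mathcal X|$, we have

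$$\bar\gamma(f)=p_0\bar\gamma_0(f)+p_1\bar\gamma_1(f)
\quad\text{and}\quad
\tilde\gamma(f)=\tfrac12\bigl(\bar\gamma_0(f)+\bar\gamma_1(f)\bigr). \tag{3}$$

The maxima of $\min_f\bar\gamma(f)$ and $\min_f\tilde\gamma(f)$ over all arrangements are denoted by $\bar\gamma_{min}(A)$ and $\tilde\gamma_{min}(A)$. Restricting the first maximum to error-free arrangements gives $\bar\gamma^{ef}_{min}(A)$. The reciprocals of these quantities are called *margin complexities*.

### 2.3 Outline of the Main Results

Consider a family $(\mathcal F_k)_{k\ge1}$ with universes $\mathcal X_k$ and sign matrices $A_k$. A scheme for the family has one random map $Z$ for each $k$.

**Definition 2 ([1]).** *A scheme $\mathcal M$ is* strongly useful *if there are possibly random maps $Q_f$ and a sample size $n(k,\alpha,\beta)$, polynomially bounded in $k,1/\alpha,1/\beta$, with the following property. Whenever $f\in\mathcal F_k$, $0<\alpha,\beta\le1/2$, and $D$ is an $(f,\omega,n)$-random database with $n\ge n(k,\alpha,\beta)$, the estimate $\hat\omega=Q_f(\mathcal M(D))$ satisfies*

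$$\Pr[\,|\hat\omega-\omega|>\alpha\,]\le\beta .$$

*For* weak usefulness *we ask only that $\Pr[\,|\hat\omega-\omega|\ge1/2\,]\le\beta$ for $\omega\in\{0,1\}$, with a sample size $n(k,\beta)$ polynomially bounded in $k,1/\beta$.*

The following are Theorems 1 and 2 of [1]. We prove them in Sections 3 and 4, respectively.

**Theorem 1.** *Let $\varepsilon>0$, and suppose that $\bar\gamma_{min}(A_k)^{-1}$ is super-polynomial in $k$. Then no $\varepsilon$-differentially private randomized response scheme is weakly useful for $(\mathcal F_k)_{k\ge1}$.*

**Theorem 2.** *Suppose that one of the following holds:*

- *Every $\mathcal F_k$ is balanced, and $\bar\gamma_{min}(A_k)^{-1}$ is bounded by a polynomial in $k$.*
- *$\bar\gamma^{ef}_{min}(A_k)^{-1}$ is bounded by a polynomial in $k$.*

*Then, for each $\varepsilon>0$, the family has a strongly useful $\varepsilon$-differentially private randomized response scheme. One polynomial in $k,1/\alpha,1/\beta,1/\varepsilon$ bounds the sample sizes of all these schemes.*

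By [4, 11], the hypothesis of Theorem 1 can be read as saying that the family is not weakly SQ-learnable under the uniform distribution. Our proofs do not use this interpretation. Nor do they use the standing assumption of [1] that $\log|\mathcal X_k|$ and $\log|\mathcal F_k|$ are polynomially bounded.

### 2.4 Comparison to Prior Work

The proof of Theorem 1 in [1] begins with a theorem of Kallweit and Simon [11], which relates margin complexity to the Forster bound and thereby supplies a hard distribution on the predicates. A spectral variance estimate and an analysis of "bad" messages, following [7], then settle the balanced case. The general case requires extracting an almost balanced subclass, enlarging the universe, and controlling the resulting change in the Forster bound. Section 3 needs none of these steps. It retains only the reduction (1) to a single message.

Later lower bounds for related problems also go through intermediate results:

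- Daniely and Feldman [5] bound the cost of non-interactive locally private learning from below in terms of margin complexity. They combine the simulation of local algorithms by statistical queries [12] with a theorem relating such queries to margins [10, 11].
- Edmonds, Nikolov and Ullman [9], and subsequently Edmonds, Nikolov and Pitassi [8], obtain nearly tight bounds in terms of factorization norms. They construct hard distributions from a dual solution and apply a bound on the KL-divergence.

Our argument needs no simulation, duality or hard distribution, because it exhibits the arrangement. The general idea of reading a matrix factorization off a protocol is known from the work of Linial and Shraibman [13] on communication complexity. In local privacy, McKenna et al. [14] use the matrix of message probabilities as one factor of the query matrix in order to analyze unbiased linear estimators.

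The proof of Theorem 2 in [1] adds Laplace noise to $u_x$. It needs a tail bound for weighted sums of Laplace variables. Since the noise grows with $d$, it also needs a margin-preserving random projection. We keep the estimator of [1] and change the random map.

Private random maps whose variance in each direction does not depend on $d$ are known. Błasiok et al. [2] gave one, building on Duchi, Jordan and Wainwright [6] (see also [9, Lemma 9]), and it would already make the projection unnecessary. Those constructions are analyzed by integrating a rotation-invariant distribution over a half-space. The map in Section 4 has a finite range, and its moments are just the coefficients of a polynomial. That polynomial is the imaginary part of a Riesz product, a classical device of Salem and Zygmund [15] that Blei [3] used in his work on Grothendieck's inequality.

## 3. PROOF OF THEOREM 1

Let $\mathcal M$ be $\varepsilon$-differentially private and weakly useful. Fix $k$ and set $n=n(k,1/3)$, which we may take to be a positive integer. We will show that

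$$\bar\gamma_{min}(A_k)^{-1}\le 6e^\varepsilon n .$$

This proves the theorem, since $n$ is polynomially bounded in $k$.

*The vectors $u_x$.* Let $P_x$ be the distribution of $Z(x)$, and let $\mu=P_{x_0}$ for an arbitrary fixed $x_0\in\mathcal X_k$. By (2), we have $e^{-\varepsilon}P_x\le\mu$. Hence $e^{-\varepsilon}P_x$ has a density $u_x:\mathcal R\to[0,1]$ with respect to $\mu$. (This is the Radon–Nikodym theorem. For discrete $\mathcal R$, simply take $u_x(z)=e^{-\varepsilon}P_x(z)/\mu(z)$ on the support of $\mu$.) In $L^2(\mu)$, all functions $u_x$ and $\mathbf 1_S$ have norm at most 1, and

$$\langle u_x,\mathbf 1_S\rangle=e^{-\varepsilon}P_x(S). \tag{4}$$

*The vectors $v_f$.* Given $f\in\mathcal F_k$, let $b$ be a majority label, so that $p_b\ge1/2\ge p_{1-b}$. Let $P$ and $P'$ be the averages of $P_x$ over $\mathcal X_{f,b}$ and $\mathcal X_{f,1-b}$, respectively. The output of $\mathcal M$ has distribution $P^n$ if $\omega=b$, and $(P')^n$ if $\omega=1-b$. The test "$|\hat\omega-b|<1/2$" accepts with probability at least $2/3$ in the first case and at most $1/3$ in the second. By (1), there is therefore an event $S\subseteq\mathcal R$ with

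$$P(S)-P'(S)\ge\frac1{3n}.$$

Set $v_f=(2b-1)\mathbf 1_S$.

*The margins.* Averaging (4) gives $\bar\gamma_b(f)=e^{-\varepsilon}P(S)$ and $\bar\gamma_{1-b}(f)=-e^{-\varepsilon}P'(S)$. Since $p_b\ge1/2\ge p_{1-b}$, it follows from (3) that

$$\bar\gamma(f)=\frac{p_bP(S)-p_{1-b}P'(S)}{e^{\varepsilon}}
\ \ge\ \frac{P(S)-P'(S)}{2e^{\varepsilon}}
=\tilde\gamma(f)\ \ge\ \frac1{6e^\varepsilon n}. \tag{5}$$

This holds for every $f\in\mathcal F_k$, as required. □

## 4. PROOF OF THEOREM 2

By (3), we have $\tilde\gamma(f)=\bar\gamma(f)$ for a balanced class, and $\tilde\gamma(f)\ge\bar\gamma(f)/2$ for an error-free arrangement. Thus either hypothesis implies that $\tilde\gamma_{min}(A_k)^{-1}$ is polynomially bounded, and this is all we use. Fix $k$ and an arrangement in $\mathbb R^d$ that attains $\tilde\gamma_{min}(A_k)$.

*The random map.* For $z\in\{-1,1\}^d$, and with $\mathrm i=\sqrt{-1}$, let

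$$\phi_x(z)=\mathrm{Im}\prod_{j=1}^d\bigl(1+\mathrm i\,u_{x,j}z_j\bigr)
=\langle u_x,z\rangle+(\text{multilinear terms of odd degree}\ge3).$$

Then $|\phi_x(z)|\le\prod_j(1+u_{x,j}^2)^{1/2}\le\sqrt e<2$. Set $\tau=\varepsilon/(4+2\varepsilon)<1/2$ and define

$$\Pr[Z(x)=z]=2^{-d}\bigl(1+\tau\phi_x(z)\bigr). \tag{6}$$

The multilinear monomials are orthonormal under the uniform distribution on $\{-1,1\}^d$. Summing such a monomial against the positive weights (6) therefore returns its coefficient in $1+\tau\phi_x$. For the monomials $1$, $z_j$ and $z_jz_l$ with $j\ne l$, these coefficients are $1$, $\tau u_{x,j}$ and $0$. Thus (6) is a probability distribution and, since $z_j^2=1$, every unit vector $v$ satisfies

$$\mathbb E\bigl[\langle Z(x),v\rangle\bigr]=\tau\langle u_x,v\rangle
\quad\text{and}\quad
\mathbb E\bigl[\langle Z(x),v\rangle^2\bigr]=1. \tag{7}$$

The ratio of any two probabilities in (6) is at most $(1+2\tau)/(1-2\tau)=1+\varepsilon\le e^\varepsilon$. Hence the scheme is $\varepsilon$-differentially private.

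*The estimate.* For an $(f,\omega,n)$-random database $(x_1,\dots,x_n)$, let $Q_f$ compute

$$T=\frac1{\tau n}\sum_{r=1}^n\langle Z(x_r),v_f\rangle
\quad\text{and}\quad
\hat\omega=\frac{T+\bar\gamma_0(f)}{2\tilde\gamma(f)} .$$

By (7), we have $\mathbb E[T]=\omega\bar\gamma_1(f)-(1-\omega)\bar\gamma_0(f)$, so that $\mathbb E[\hat\omega]=\omega$. The summands are independent, so (7) also gives $\mathrm{Var}[T]\le1/(\tau^2n)$. Since $1/(2\tau)=1+2/\varepsilon$, Chebyshev's inequality yields

$$\Pr[\,|\hat\omega-\omega|>\alpha\,]\le\frac{(1+2/\varepsilon)^2}{n\,\alpha^2\,\tilde\gamma(f)^2}.$$

This is at most $\beta$ as soon as

$$n\ge\frac{(1+2/\varepsilon)^2}{\alpha^2\,\beta\,\tilde\gamma_{min}(A_k)^2}.$$

The right-hand side is bounded by a single polynomial in $k,1/\alpha,1/\beta,1/\varepsilon$. □

Both theorems are now proved. The two arguments also combine into a characterization without side conditions.

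**Corollary 1.** *For any family $(\mathcal F_k)_{k\ge1}$, the following are equivalent:*

1. *For some $\varepsilon>0$, there is a weakly useful $\varepsilon$-differentially private randomized response scheme.*
2. *$\tilde\gamma_{min}(A_k)^{-1}$ is polynomially bounded in $k$.*
3. *For every $\varepsilon>0$, there is a strongly useful $\varepsilon$-differentially private randomized response scheme.*

PROOF. The first statement implies the second by (5). The second implies the third by the proof of Theorem 2. The third implies the first on taking $\alpha=1/3$. □

## 5. EFFICIENCY ISSUES

This section is not needed for Theorems 1 and 2. It shows that our scheme keeps two further features of the one in [1].

First, $Z(x)$ can be sampled from $u_x$ with $O(d)$ arithmetic operations. Draw $z\in\{-1,1\}^d$ uniformly, return $z$ with probability $(1+\tau\phi_x(z))/2$, and return $-z$ otherwise. The result has distribution (6) because $\phi_x$ is odd. As in [1], evaluating $Q_f$ requires only $v_f$, $\bar\gamma_0(f)$ and $\bar\gamma_1(f)$.

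Second, the sample size is in fact logarithmic in $1/\beta$. Let $W=\langle Z(x_r),v_f\rangle$, and let $W'$ be an independent copy. The sampling rule shows that $|W|$ is distributed as $|\langle z,v_f\rangle|$ for uniform $z$. Jensen's inequality, the symmetry of $W-W'$ and the convexity of $\cosh$ give

$$\mathbb E\bigl[e^{t(W-\mathbb E[W])}\bigr]\le\mathbb E\bigl[\cosh(t(W-W'))\bigr]\le\mathbb E[\cosh(2tW)]=\prod_j\cosh(2tv_{f,j})\le e^{2t^2}$$

for all real $t$. The exponential Markov inequality with $t=\pm s/4$ then bounds $\Pr[\,\tau|T-\mathbb E[T]|>s\,]$ by $2e^{-ns^2/8}$. Taking $s=2\tau\alpha\tilde\gamma(f)$, we see that

$$n\ge\frac{8(1+2/\varepsilon)^2}{\alpha^2\,\tilde\gamma_{min}(A_k)^2}\,\ln\frac2\beta$$

suffices. For $\varepsilon\le1$, this replaces the factor $32d$ in [1, Theorem 7] by at most $72$.

## 6. CONCLUSIONS

We derived both theorems of Aldà and Simon from explicit translations between schemes and arrangements. First, the likelihood ratios of a private scheme that is weakly useful on $n$ entries yield an arrangement with average margin at least $1/(6e^\varepsilon n)$. Second, a Riesz product turns an arrangement with positive margins $\tilde\gamma(f)$ into a private scheme whose sample size does not depend on the dimension. Since both translations control $\tilde\gamma_{min}$, this one parameter decides weak and strong usefulness for every family of classes.
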